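# A SHORT PROOF OF THE DOKSUM–LO THEOREMS ON THE POSTERIOR GIVEN AN ESTIMATE OF LOCATION

Claude

*Autonomous unpublished manuscript*

We study the posterior distribution of a location parameter given an equivariant estimate, in a model with a fixed error distribution. The estimate is assumed consistent under both the model and the true distribution. The prior density is assumed bounded, and continuous and positive at the true value. We derive the consistency and limit law theorems of Doksum and Lo (1990) from one elementary inequality, with no characteristic functions, compactness argument or Skorokhod representation. The inequality also shows that the centered posterior and the reflected model distribution of the estimation error merge in total variation. For a Dirichlet prior on the error distribution, the conclusions persist if one also conditions on the absence of ties and the estimate is consistent under the normalized parameter measure. Neither of these two requirements can be dropped.

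*Key words and phrases.* Partial posterior, location problem, consistency, asymptotic normality, total variation, Dirichlet prior.

## 1. Introduction

A Bayesian who distrusts the shape of the error distribution may condition on a robust estimate in place of the whole sample. Conditioning on an estimate goes back to von Mises (1931), Bernstein (1946) and Pratt (1965). Doksum and Lo (1990) showed that in the location problem it can remove the inconsistency discovered by Diaconis and Freedman (1986). Their main results, Theorems 2.1 and 2.2 of their paper, give the consistency and the limit law of the posterior. The model need not be correct, and the estimate need not have a density.

Their proof, which is related to Lo (1984), begins with a convergence lemma proved by uniform continuity on compact intervals. For each theorem they then find the limit of a posterior characteristic function, pass from it to weak convergence, and use a Skorokhod representation to cover convergence in probability. We know of no simpler earlier proof in this generality. Later results give stronger convergence for particular statistics by working with densities. Clarke and Ghosh (1995) obtain $L^1$ convergence given the sample mean. Miller (2021, Section 7.6) obtains total variation convergence for a median-based posterior from a general theory built on quadratic expansion of the log likelihood.

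We start from the same form of Bayes' formula as Doksum and Lo, but compare the posterior directly, set by set, with the posterior for a flat prior. The difference is at most the mean relative deviation of the prior density from its value at the true parameter. Consistency and the limit law then come from two choices of the set. The bound is nonrandom, so almost sure convergence and convergence in probability follow together.

The idea of comparing with a flat prior is the principle of stable estimation of Edwards, Lindman and Savage (1963); see also Pratt (1965) and Dickey (1976). Inequalities of the type we use are familiar in the perturbation theory of posteriors [e.g., Sprungk (2020)], and Miller (2021) likewise proves nonrandom limits before inserting the data. The contribution here is the reduction of both theorems to one such inequality.

Section 2 states the theorems for a fixed error distribution. Section 3 concerns the Dirichlet prior, for which the statement of Doksum and Lo needs a correction. Section 4 gives the proof of the main results and is independent of Section 3.

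## 2. The posterior given an estimate when the error distribution is fixed

The posterior is computed from the following model:

$$\theta \text{ has density } \pi;\qquad \text{given } \theta,\ X_1,\dots,X_n \text{ are i.i.d. } F_\theta(x)=F(x-\theta). \tag{2.1}$$

The symbols $P$ and $E$ refer to the model. The data actually come from $H_{\theta_0}(x)=H(x-\theta_0)$, where $H$ may differ from $F$.

Let $T_n$ be an estimate that is *translation equivariant in distribution*: under (2.1), the error $S_n=T_n-\theta$ has the same conditional law for every $\theta$. Thus $S_n$ is independent of $\theta$. For Borel sets $A$ and $B$, the substitution $t=u+S_n$ and Fubini's theorem give

$$P(\theta\in B,\,T_n\in A)=E\int 1_B(u)1_A(u+S_n)\pi(u)\,du=\int_A E\big[1_B(t-S_n)\pi(t-S_n)\big]\,dt.$$

Hence $T_n$ has marginal density $E\pi(t-S_n)$, and the posterior given $T_n=t$ is

$$\Pi_n(B\mid t)=\frac{E\big[1_B(t-S_n)\pi(t-S_n)\big]}{E\pi(t-S_n)}. \tag{2.2}$$

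We always use this version, as Doksum and Lo do. Where the denominator vanishes, let $\Pi_n(\cdot\mid t)$ be the point mass $\delta_t$.

The conditions are:

(A) $\pi$ is bounded on $R$ and continuous at $\theta_0$, and $\pi(\theta_0)>0$.

(B) Under the model, $T_n$ is translation equivariant in distribution and $S_n\to0$ in probability.

(C) $T_n\to\theta_0$ a.s. $[H_{\theta_0}]$.

We write $\Rightarrow$ for weak convergence. Weak convergence *in probability* means that the distribution functions converge in probability at every continuity point of the limit.

### 2.1. Consistency

**THEOREM 2.1** (Doksum and Lo). *Assume* (A), (B) *and* (C).

(a) *$\Pi_n(\cdot\mid T_n)\Rightarrow\delta_{\theta_0}$ a.s. $[H_{\theta_0}]$.*

(b) *If in addition $u\pi(u)$ is bounded, the mean of $\Pi_n(\cdot\mid T_n)$ tends to $\theta_0$ a.s. $[H_{\theta_0}]$.*

(c) *When* (C) *is weakened to convergence in probability,* (a) *and* (b) *hold in probability.*

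The original statement asks for continuity and positivity of $\pi$ throughout a neighborhood of $\theta_0$. Condition (A) asks for them only at $\theta_0$.

### 2.2. The limit law

Let $\{a_n\}$ be any constants, and let $\tilde\Pi_n(\cdot\mid t)$ be the law of $a_n(\theta-t)$ under $\Pi_n(\cdot\mid t)$. Part (b) below, with its counterpart in (c), is the second theorem of Doksum and Lo. Part (a) strengthens it.

**THEOREM 2.2.** *Assume* (A), (B) *and* (C).

(a) *With the supremum taken over Borel sets,*

$$\sup_A\big|\tilde\Pi_n(A\mid T_n)-P(-a_nS_n\in A)\big|\to0\quad a.s.\ [H_{\theta_0}].$$

(b) *If $-a_nS_n\Rightarrow G$ under the model, then $\tilde\Pi_n(\cdot\mid T_n)\Rightarrow G$ a.s. $[H_{\theta_0}]$.*

(c) *When* (C) *is weakened to convergence in probability,* (a) *and* (b) *hold in probability.*

The supremum is measurable, since it is unchanged when $A$ is restricted to a countable generating algebra. Asymptotic normality is the case where $a_n=\sqrt n$ and $G$ is normal. Both theorems are proved in Section 4.

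REMARK 2.1. By (a) and the triangle inequality, under (A)–(C) the posterior $\tilde\Pi_n(\cdot\mid T_n)$ converges a.s. to $G$ in total variation if and only if the law of $-a_nS_n$ converges to $G$ in total variation.

## 3. The posterior given an estimate when the error distribution has a Dirichlet prior

Let $\alpha$ be a finite, nonzero, absolutely continuous measure on $R$, and put $\bar\alpha=\alpha/\alpha(R)$. With $\mathbf D(\alpha)$ the Dirichlet prior of Ferguson (1973), the model is now

$$\begin{aligned}&\theta\text{ has density }\pi,\quad F\sim\mathbf D(\alpha)\text{ independently of }\theta;\\ &X_i=\theta+\varepsilon_i,\text{ where the }\varepsilon_i\text{ are i.i.d. }F\text{ given }(\theta,F).\end{aligned} \tag{3.1}$$

Let $\Delta_n$ be the event that $X_1,\dots,X_n$ are distinct. If $H$ is continuous, the data lie in $\Delta_n$ with probability one.

Theorem 3.1 of Doksum and Lo is worded for the posterior given $T_n$. Its proof, however, conditions on $\Delta_n$ as well, and uses consistency of $T_n$ under $\bar\alpha$. We make both points explicit. The reduction to Section 2 is theirs, and rests on an observation of Korwar and Hollander (1973).

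**THEOREM 3.1.** *Assume* (A) *and* (C). *Let $T_n$ be translation equivariant, and let it tend to zero in probability for samples from $\bar\alpha$. Then formula* (2.2), *computed with $F=\bar\alpha$, is a version of the posterior in model* (3.1) *given $T_n$ and the event $\Delta_n$. It satisfies all parts of Theorems* 2.1 *and* 2.2, *with the law of $S_n$ computed under $\bar\alpha$.*

PROOF. By Blackwell and MacQueen (1973), $\varepsilon_1$ has law $\bar\alpha$, and the law of $\varepsilon_{k+1}$ given $\varepsilon_1,\dots,\varepsilon_k$ is $(\alpha+\sum_{i\le k}\delta_{\varepsilon_i})/(\alpha(R)+k)$. Since $\alpha$ has no atoms, the law of $(\varepsilon_1,\dots,\varepsilon_n)$ restricted to vectors with distinct coordinates is a positive multiple of the product measure $\bar\alpha^{\,n}$. The event $\Delta_n$ depends only on the errors, which are independent of $\theta$. So conditioning on $\Delta_n$ turns (3.1) into (2.1) with $F=\bar\alpha$, and (B) holds in that model. □

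Although $\Delta_n$ is certain under a continuous $H$, it is not certain under (3.1), and conditioning on it matters. The following example meets all the hypotheses printed by Doksum and Lo for consistency.

**PROPOSITION 3.1.** *In* (3.1), *let $\pi$ be standard normal, $\alpha$ standard Cauchy and $T_n$ the sample median $X_{(\lceil n/2\rceil)}$. Let $H$ be standard normal and $\theta_0=0$. Then every version of the posterior given $T_n$ alone satisfies*

$$\liminf_{n\to\infty}\Pi_n([-4,-1]\mid T_n)>0\quad a.s.\ [H].$$

PROOF. The error $S_n=\varepsilon_{(\lceil n/2\rceil)}$ is independent of $\theta$, so (2.2) is again a version of the posterior. Its denominator is positive everywhere, so any other version agrees with it for Lebesgue almost all $t$. Since $T_n$ has a density under $H$, it suffices to treat (2.2).

The vector $(F(2),F(3)-F(2),1-F(3))$ has a Dirichlet distribution with positive parameters. Hence the event $\{F(2)<\frac12<F(3)\}$ has probability $q>0$. On this event the strong law, applied given $F$, shows that almost surely $2<S_n\le3$ for all large $n$. By Fatou's lemma, $\liminf P(2<S_n\le3)\ge q$. For $|t|\le1$, (2.2) gives

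$$\Pi_n([-4,-1]\mid t)\ge\frac{\pi(4)}{\pi(0)}\,P(2<S_n\le3).$$

As $T_n\to0$ a.s. $[H]$, the lower limit in the statement is at least $e^{-8}q$. □

REMARK 3.1. Consistency under $\bar\alpha$ is also needed. In the example above, center the Cauchy law at 1. Then $T_n-1$ satisfies (B) for $F=\bar\alpha$ and tends to $-1$ a.s. $[H]$. The proof in Section 4, with $-1$ in place of $\theta_0$, shows that the posterior given $T_n$ and $\Delta_n$ concentrates at $-1$.

## 4. Proof of the main results

PROOF OF THEOREMS 2.1 AND 2.2. Fix $n$, a real number $t$ and a Borel set $B$. Put

$$Y=t-S_n,\qquad c=\pi(\theta_0),\qquad p=\Pi_n(B\mid t).$$

Formula (2.2) says that $E[(1_B(Y)-p)\pi(Y)]=0$, which is also true when $E\pi(Y)=0$. Therefore

$$P(Y\in B)-p=E\big[(1_B(Y)-p)\,(1-\pi(Y)/c)\big].$$

Since $|1_B(Y)-p|\le1$, we have the inequality

$$\sup_B\big|\Pi_n(B\mid t)-P(Y\in B)\big|\le E|\pi(Y)-c|/c. \tag{4.1}$$

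Now let $n\to\infty$ and $t\to\theta_0$ jointly. By (B), $Y\to\theta_0$ in probability. For a bounded Borel function $g$ that is continuous at $\theta_0$, it follows that

$$E|g(Y)-g(\theta_0)|\to0, \tag{4.2}$$

because for every $\eta>0$ the left side is at most $\sup_{|u-\theta_0|\le\eta}|g(u)-g(\theta_0)|+2\sup|g|\,P(|Y-\theta_0|>\eta)$. In particular, the right side of (4.1) tends to zero.

Taking $B=\{u:|u-\theta_0|>\eta\}$ in (4.1) gives, for every $\eta>0$,

$$\Pi_n(|\theta-\theta_0|>\eta\mid t)\to0. \tag{4.3}$$

Taking $B=\{u:a_n(u-t)\in A\}$ gives

$$\sup_A\big|\tilde\Pi_n(A\mid t)-P(-a_nS_n\in A)\big|\to0. \tag{4.4}$$

If $u\pi(u)$ is bounded, (4.2) applies to it as well as to $\pi$, so

$$\int u\,\Pi_n(du\mid t)=\frac{E[Y\pi(Y)]}{E\pi(Y)}\to\frac{\theta_0c}{c}=\theta_0. \tag{4.5}$$

It remains to put $t=T_n$. Each of (4.3)–(4.5) says that a nonrandom function $r_n(t)$ has a joint limit $r$. So for every $\varepsilon>0$ there are $N$ and $\gamma>0$ such that

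$$\{|r_n(T_n)-r|>\varepsilon\}\subset\{|T_n-\theta_0|>\gamma\}\qquad\text{for } n\ge N.$$

Hence $r_n(T_n)\to r$ along every data sequence for which $T_n\to\theta_0$, and in probability if $T_n\to\theta_0$ in probability. In either mode, (4.3) and (4.5) give Theorem 2.1, and (4.4) gives Theorem 2.2(a). Theorem 2.2(b) follows on taking $A=(-\infty,x]$ with $x$ a continuity point of $G$. □
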